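\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\d}{\,\textnormal{d}}
\newcommand{\A}{\mathcal{A}_{a_0,S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Dendrites of Least Spatial Attenuation Are Tapered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Which shape lets a passive dendrite carry a potential from the soma to its sealed end with the least loss? Following Henrot and Privat, we fix the length of an axisymmetric fiber, bound its lateral area from above and bound its radius from below. They state that the thinnest cylinder is optimal. We show that no cylinder is ever optimal. For all values of the parameters, a minimizer exists, and every minimizer is a strictly decreasing taper, possibly followed by a cylinder of minimal radius. We also give a sharp explicit lower bound for the attenuation, together with the profile that attains it in a slender limit. Under an explicit slenderness condition, we prove that the minimizer is unique.
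\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Can the shape of a dendrite be explained by the quality of its electrical transmission? One way to test this idea is to choose a measure of the loss of signal, minimize it over all shapes of a given cost, and look at the outcome. A. Henrot and Y. Privat \cite{HP} did so for two measures, the attenuation in time and the attenuation in space, and concluded in favor of the cylinder for both. Real dendrites, however, tend to become thinner away from the soma. We show here that the second criterion, in exactly the model of \cite{HP}, leads to such a taper.

\subsection{The mathematical model}
The fiber has length $\ell$ and radius $a(x)$. It is attached at $x=0$ to a soma of area $A_s$ and is sealed at $x=\ell$. We write $m=a\sqrt{1+a'^2}$. The potential $U$ starts from rest and obeys Rall's cable equation (see \cite{CR,HP}):
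\[
\left\{\begin{array}{l}
\frac1{2R_a}\partial_x(a^2\partial_xU)=m\,(C_m\partial_tU+G_mU),\\[1mm]
\frac{\pi a^2(0)}{R_a}\partial_xU(0,t)=A_s\big(C_m\partial_tU(0,t)+G_sU(0,t)\big)-i_0(t),\\[1mm]
\partial_xU(\ell,t)=0 .
\end{array}\right.
\]
Here $R_a$ is the axial resistance, $C_m$ the membrane capacitance, $G_m$ and $G_s$ the membrane conductances of the fiber and the soma, and $i_0$ a current impulse. The function $u=\int_0^\infty U\d t$ satisfies
\begin{equation}\label{stat}
(a^2u')'=kmu,\qquad u'(\ell)=0,\qquad k:=2R_aG_m>0 .
\end{equation}

\subsection{The optimization problems}
For $a_0>0$ and $S>a_0\ell$, the admissible class is
\[
\A=\Big\{a\in W^{1,\infty}(0,\ell):\ a\ge a_0,\ \int_0^\ell a\sqrt{1+a'^2}\d x\le S\Big\}.
\]
We call the last integral the area, omitting the factor $2\pi$.

\subsubsection{Attenuation in space}
The criterion to be minimized is
\[
T(a)=\frac{\int_0^\infty U(0,t)\d t}{\int_0^\infty U(\ell,t)\d t}=\frac{u(0)}{u(\ell)} .
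\]
It is determined by \eqref{stat} alone. Theorem 1.1(2) of \cite{HP} states that $a\equiv a_0$ is its unique minimizer in $\A$. This cannot hold: for a constant radius $a$,
\[
T(a)=\cosh\big(\ell\sqrt{k/a}\big),
\]
so the admissible cylinder of radius $S/\ell$ does strictly better. The proof in \cite{HP} passes to the variable $\int_0^xa^{-2}$ and treats the new length $\ell_1=\int_0^\ell a^{-2}$ as fixed, although it depends on $a$. The minimization of $T$, including the existence of a solution, therefore has to be taken up again.

\subsubsection{Attenuation in time}
The other criterion of \cite{HP} is the slowest decay rate of $U$. For $G_m>G_s$, their Rayleigh quotient argument shows that $a\equiv a_0$ is its unique minimizer, and that argument is not affected. By the theorem below, the two criteria then have no common minimizer.

\subsubsection{The main result}
We set
\[
\bar a=\frac S\ell,\qquad L=\ell\sqrt{\frac k{\bar a}},\qquad \varepsilon=\frac{\bar a}\ell+\sqrt{k\bar a}.
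\]
Thus $\bar a$ is the radius of the best cylinder and $L$ is its electrotonic length.

\begin{theorem}\label{main}
Let $k,\ell,a_0>0$ and $S>a_0\ell$.
\begin{enumerate}
\item The criterion $T$ has a minimizer in $\A$. Every minimizer $a$ is of class $C^{1,1}$, has area $S$, and satisfies $a'(0)=a'(\ell)=0$. There is $x_*\in(0,\ell]$ such that $a$ is analytic and strictly decreasing on $(0,x_*)$ and equals $a_0$ on $(x_*,\ell)$. In particular, no cylinder is a minimizer.
\item We have
\[
\frac{1+\cosh L}2<\min_{\A}T<\cosh L .
\]
If $L$ is fixed, $\bar a/\ell\to0$ and $a_0/\bar a\to0$, then the minimum tends to the lower bound, and the minimizers satisfy
\[
\frac{a(\ell\tau)}{\bar a}\longrightarrow1+\frac{\sinh\big(L(\frac12-\tau)\big)}{\sinh(L/2)}
\quad\text{locally uniformly for }\tau\in(0,1).
\]
\item If $\varepsilon\le1/70$, the minimizer is unique. Moreover $x_*<\ell$ and $|a'|\le9\varepsilon$.
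\end{enumerate}
\end{theorem}

So tapering always reduces the loss $T-1$ of the best cylinder, by a factor which is less than $2$ and can be arbitrarily close to $2$. The condition in (3) does not involve $a_0$. It holds, for example, for $\bar a=1\,\mu$m, $\ell\ge100\,\mu$m, $R_a=0.1$\,k$\Omega$\,cm and $G_m=0.1$\,mS/cm$^2$. We do not know whether uniqueness holds without it.

A fiber sealed at both ends was studied by Privat \cite{P}, and \cite{HP} announces the same cylindrical answer for its attenuation in space. Since \eqref{stat} does not involve the condition at $x=0$, Theorem \ref{main} covers that case too. For the same equation and the same class, G. Marck, G. Nadin and Privat \cite{MNP} proved that the flux at $x=0$ has no maximizer, because area can concentrate at a point. Existence in $\A$ is thus a real issue. For a different criterion, the transfer of current towards the soma, a quadratic taper was found numerically by H. Cuntz, A. Borst and I. Segev \cite{CBS}, and derived from an asymptotic approximation by A. Bird and Cuntz \cite{BC}.

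\subsection{Notation}
From now on we measure the position from the sealed end: $s=\ell-x$, and primes denote $\mathrm d/\mathrm ds$. Minimizers will therefore be \emph{nondecreasing}. The state $(u,J)$ and the adjoint state $(z,K)$ are defined by
\[
\begin{array}{llll}
u'=J/a^2,& J'=kmu,& u(0)=1,& J(0)=0,\\
z'=-K/a^2,& K'=-kmz,& z(\ell)=0,& K(\ell)=1 .
\end{array}
\]
Then $uK+zJ$ is constant and equal to $u(\ell)=T$. We use the following functions.
\begin{center}
\begin{tabular}{ll}
$G,\ Q,\ R$ & $uz/T$,\quad $JK/T$,\quad $(uK-zJ)/T$\\[1mm]
$V,\ W$ & $Q/a^2$,\quad $kGm$\\[1mm]
$Y,\ y$ & $J/u$,\quad $Y/a^2$\\[1mm]
$E(x)$ & $e^x-1-x$, which is positive for $x\ne0$
\end{tabular}
\end{center}
They satisfy the classical relations for products of solutions,
\begin{equation}\label{GQR}
G'=-R/a^2,\qquad Q'=kmR,\qquad R'=2(V-W),\qquad 4GQ=1-R^2 ,
\end{equation}
and the Riccati equation
\begin{equation}\label{ric}
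Y'=km-Y^2/a^2,\qquad Y(0)=0,\qquad \log T=\int_0^\ell y\d s .
\end{equation}
Also $G,Q>0$ in $(0,\ell)$, $Q(0)=G(\ell)=0$ and $R(0)=R(\ell)=1$.

\section{A sharp lower bound}\label{sec:bound}
We begin with an identity of Picone type, which will also give uniqueness.

\begin{lemma}\label{ident}
For two profiles $a$ and $\tilde a$, let $\psi=\log(\tilde a/a)$, $\varphi=\log(\tilde m/m)$ and $\omega=\log(\tilde Y/Y)$. Then
\[
\log\frac{T(\tilde a)}{T(a)}=\int_0^\ell\big[W\varphi-2V\psi+WE(\varphi-\omega)+VE(\omega-2\psi)\big]\d s .
\]
\end{lemma}
\begin{proof}
The function $r=GY=(1-R)/2$ satisfies $r'=W-V$, $rkm/Y=W$ and $(1-r)y=V$. Hence, by \eqref{ric},
\[
\tilde y-y+(r\omega)'=(W-V)\omega+W(e^{\varphi-\omega}-1)+V(e^{\omega-2\psi}-1).
\]
The right-hand side is the stated integrand. Since $\omega$ is bounded and $r$ vanishes at both ends, it remains to integrate.
\end{proof}

Put $h=L/2$ and $\alpha=L(s/\ell-1/2)$, and consider
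\[
b=\bar a\Big(1+\frac{\sinh\alpha}{\sinh h}\Big),\quad R=\frac{\cosh\alpha}{\cosh h},\quad V=\frac h\ell\tanh h,\quad W=V\Big(2-\frac b{\bar a}\Big).
\]
Together with $Q=Vb^2$ and $G=W/(kb)$, these functions satisfy \eqref{GQR} with both $a$ and $m$ replaced by $b$. It follows that $Y=2Q/(1+R)$ solves $Y'=kb-Y^2/b^2$. Moreover $\int_0^\ell b=S$ and
\[
\int_0^\ell\frac Y{b^2}\d s=\int_{-h}^h\frac{\sinh h\d\alpha}{\cosh h+\cosh\alpha}=2\log\cosh h .
\]
The proof of Lemma \ref{ident} applies with $b$ as reference and any $\tilde a\in\A$, because $r=O(s)$ and $\omega=O(|\log s|)$ near $0$. Since $-b\varphi=bE(\varphi)+b-\tilde m$ and $\int\tilde m\le S$, we obtain
\begin{equation}\label{low}
\log\frac{T(\tilde a)}{\cosh^2h}\ge V\int_0^\ell\Big[2(\varphi-\psi)+\frac b{\bar a}E(\varphi)\Big]\d s .
\end{equation}
Here $\varphi\ge\psi$, and $\varphi\not\equiv0$ because $b(0)=0$. Thus $T(\tilde a)>\cosh^2h=(1+\cosh L)/2$.

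To prove sharpness, measure $s$ in units of $\ell$ and $a$ in units of $\bar a$. Then $k$ becomes $L^2$ and $m$ becomes $a\sqrt{1+(\bar a/\ell)^2a'^2}$. Let $T_0$ be the criterion with $m$ replaced by $a$, and let $b_\delta(s)=b(\max(s,\delta))$.

For $T_0$, the function $Y_\delta$ associated with $b_\delta$ is $O(\delta^2)$ on $[0,\delta]$, and so is $Y$. On $[\delta,1]$ both solve the same Riccati equation, so $|Y_\delta-Y|$ is nonincreasing. As $\int b_\delta^{-2}=O(1/\delta)$, we get
\[
\log T_0(b_\delta)=2\log\cosh h+O(\delta).
\]
For $c<1$, multiplying the profile by $c$ has the same effect on $T_0$ as dividing $k$ by $c$, and $Y_\delta/c$ is a supersolution of the resulting Riccati equation. Hence $\log T_0(cb_\delta)\le c^{-1}\log T_0(b_\delta)$.

Fix a small $\delta$ and take $c=1-\delta$. Since $\int b_\delta=1+O(\delta^2)$, the profile $cb_\delta$ is admissible once $\bar a/\ell$ and $a_0/\bar a$ are small, and $T(cb_\delta)\to T_0(cb_\delta)$ as they tend to $0$. Letting then $\delta\to0$, we conclude that $\inf T\to\cosh^2h$ in the limit described in Theorem \ref{main}(2).

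\section{Minimization of $T(a)$}

\subsection{Introduction}
The proof of Theorem \ref{main}(1) has four steps.
\begin{description}
\item[1st step] We minimize among meridian curves which may have vertical parts, and write the optimality conditions.
\item[2nd step] A monotone quantity shows that an optimal curve has no vertical tangent. This gives existence and regularity in $\A$.
\item[3rd step] We study the intervals on which the slope keeps a strict sign.
\item[4th step] A maximum principle for $R$ excludes negative slopes.
\end{description}

\subsection{A relaxed problem}
Rectifiable meridians are a usual setting for extremal problems on surfaces of revolution; see for instance \cite{Ar}. We consider Lipschitz curves $\Gamma(t)=(X(t),a(t))$ such that $X$ is nondecreasing from $0$ to $\ell$, $a\ge a_0$, and $\int a|\Gamma_t|\d t\le S$. The state equations become
\[
u_t=JX_t/a^2,\qquad J_t=ka|\Gamma_t|u ,
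\]
and $z,K,T,G,Q,R,V$ are defined accordingly. The value $T$ is nondecreasing in the two coefficients $X_t/a^2$ and $a|\Gamma_t|$. By Gronwall's lemma and Ascoli's theorem, it is continuous for their weak-$*$ convergence.

Admissible curves have length at most $S/a_0$, and $\min a\le\bar a$. Parametrize a minimizing sequence on $[0,1]$ with constant speeds. Along a subsequence the curves converge uniformly and the speeds converge. The coefficients $X_t/a^2$ converge weakly-$*$, and the speed of the limit curve is at most the limit of the speeds. The limit is therefore admissible and minimizing.

Let $\Gamma$ be any minimizing curve, parametrized by arclength on $[0,\Lambda]$. Write $\Gamma_t=(\cos\theta,\sin\theta)$ with $|\theta|\le\pi/2$. Then
\begin{equation}\label{arc}
R_t=2V\cos\theta-2kGa,\qquad aV_t=kR-2V\sin\theta .
\end{equation}

\begin{lemma}\label{opt}
The area of $\Gamma$ is $S$ and $\sin\theta$ is Lipschitz. There are constants $\lambda,H>0$ such that, with $P=\lambda+kG$ and $q=P\sin\theta$,
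\begin{align}
Pa\cos\theta&=(H-V)_+ &&\text{on }[0,\Lambda],\label{ham}\\
(aq)_t&=P-2V\cos\theta/a &&\text{on }\{a>a_0\}.\label{EL}
\end{align}
Moreover $\theta=0$ at both ends and on the set $\{a=a_0\}$, and $Pa\ge2V$ a.e.\ on this set.
\end{lemma}
\begin{proof}
Both $\log T$ and the area are $C^1$ near $\Gamma$ in $W^{1,\infty}$, and the other constraints are convex. Unless $a\equiv a_0$, in which case the area constraint is inactive, the area has a negative derivative in the direction $a_0-a$. So this constraint has a multiplier $\lambda\ge0$, which vanishes if the area is less than $S$. Differentiating $K\delta u+z\delta J$ gives
\[
\delta\log T=\int\big[kG\,\delta(a|\Gamma_t|)+Q\,\delta(X_t/a^2)\big]\d t .
\]
Hence, for every variation which respects the convex constraints,
\begin{equation}\label{VI}
\int\Big[\Big(P-\frac{2V\cos\theta}a\Big)\delta a+aq\,\delta a_t+(Pa\cos\theta+V)\,\delta X_t\Big]\d t\ge0 .
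\end{equation}

Variations of $X$ show that $Pa\cos\theta+V$ equals its essential infimum $H$ a.e.\ on $\{\cos\theta>0\}$. This is \eqref{ham}.

Next take $\delta a=a$. Since $\int R_t=0$, we have $\int V\cos\theta=\int kGa$, and \eqref{VI} becomes
\[
\lambda\int a(1+\sin^2\theta)\d t\ge\int kGa\cos^2\theta\d t>0 .
\]
So $\lambda>0$ and the area is $S$.

Finally, extend $aq$ and $f=P-2V\cos\theta/a$ by zero to the real line. By \eqref{VI}, $\nu=f-(aq)_t$ is a nonnegative measure carried by $\{a=a_0\}$. Thus $aq$ has bounded variation, and it can only jump downwards, at points where $a=a_0$. At such a point, $a\ge a_0$ forces the left limit of $aq$ to be $\le0$ and the right limit to be $\ge0$. Hence $aq$ is continuous, and it vanishes on $\{a=a_0\}$ and at both ends. Elsewhere its derivative is $f$, so it is Lipschitz, and $f=\nu\ge0$ a.e.\ on $\{a=a_0\}$. Since $P\ge\lambda>0$, the assertions on $\theta$ follow, and $H=P(0)a(0)>0$.
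\end{proof}

The differential relations above are preserved by the \emph{mirror symmetry}, which reverses the parameter and changes $(\theta,R)$ into $(-\theta,-R)$. In the next two subsections and in the appendix, the only boundary condition we use is $\theta=0$. Their results therefore hold for the mirror image of a minimizer as well.

\subsection{A monotone quantity}
\begin{lemma}\label{mono}
Suppose that $q(t)>\lambda$, and let $t_0<t$ be the last earlier point where $q=\lambda$. Then, at $t$,
\begin{equation}\label{F}
R+a^2(q-\lambda)<R(t_0)\qquad\text{and}\qquad(q-\lambda)(1+R)<4GV .
\end{equation}
\end{lemma}
\begin{proof}
On $(t_0,t)$ we have $\theta>0$, hence $a>a_0$. By \eqref{arc} and \eqref{EL},
\[
\big(R+a^2(q-\lambda)\big)_t=a(1-\sin\theta)(2\lambda-P-q)\le0 .
\]
The inequality is strict near $t_0$, since $\sin\theta(t_0)=\lambda/P(t_0)<1$. This proves the first claim. In particular $a^2(q-\lambda)<1-R$. Multiplying by $1+R$ and using $1-R^2=4Ga^2V$ gives the second.
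\end{proof}

Suppose that $\theta$ reaches $\pi/2$, for the first time at $t$. By \eqref{ham}, $V<H$ just before $t$ and $V(t)\ge H$. So $V_t(t)\ge0$, that is, $kR\ge2V$ at $t$. At this point $q-\lambda=kG>0$, and \eqref{F} gives $k(1+R)<4V\le2kR$. This contradicts $R\le1$. By mirror symmetry, $\theta$ does not reach $-\pi/2$ either.

Every minimizing curve is thus the graph of a $C^{1,1}$ function. Consequently $T$ has a minimizer in $\A$, and every minimizer in $\A$ satisfies Lemma \ref{opt}, with $V<H$.

\subsection{Study of the optimality system}
We return to the variable $s$, write a dot for $a\,\mathrm d/\mathrm ds$, and set
\begin{gather*}
\kappa=\frac kH,\quad\rho=\kappa R,\quad v=\frac VH,\quad w=\frac WH,\quad\Pi=\frac{Pa}H,\\
p=a'=\tan\theta,\qquad\sigma=\Pi\sin\theta,\qquad n=\frac\Pi{\cos\theta}.
\end{gather*}
By \eqref{ham} and \eqref{GQR},
\begin{gather}
\Pi\cos\theta=1-v,\quad\sigma=(1-v)p,\quad n=1-v+\frac{\sigma^2}{1-v},\quad w=\frac{kG}Pn<n,\label{alg}\\
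\dot\rho=2ka(v-w),\qquad4ka\,vw\cos\theta=\kappa^2-\rho^2 .\label{rho}
\end{gather}
On $\{a>a_0\}$, equations \eqref{GQR} and \eqref{EL} give
\begin{equation}\label{sys}
\begin{aligned}
\dot\sigma&=n-2v,&\qquad\dot v\cos\theta&=\rho-2v\sin\theta,\\
\dot\Pi&=\Pi p-\rho,&(1-v)\dot\theta&=1-3v+\rho\sin\theta ,
\end{aligned}
\end{equation}
and $\dot w\cos\theta=w\sin\theta\,(1+\dot\theta)-\rho$. At a critical point of $\rho$ in this set we have $v=w$, and hence
\begin{equation}\label{second}
\frac{\cos\theta}{2ka}\,\ddot\rho=\rho\,(2-\xi\sin^2\theta)-2v\sin\theta\,(2-\xi),\qquad\xi:=\frac v{1-v}.
\end{equation}

An \emph{arch} is an interval $[s_0,s_1]$ such that $\theta>0$ in its interior and $\theta=0$ at its ends, for a minimizer or for its mirror image. System \eqref{sys} holds on an arch. The sign of $\dot\sigma$ at the ends gives
\begin{equation}\label{ends}
v(s_0)\le\tfrac13\le v(s_1).
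\end{equation}

\begin{lemma}\label{arch}
Let $\bar\rho$ be the maximum of $\rho$ on an arch.
\begin{enumerate}
\item[(i)] If $\bar\rho\le1$, then $\sigma<\bar\rho$ on the arch. In particular, $\bar\rho>0$ in all cases.
\item[(ii)] The value $\bar\rho$ is not attained in the interior of the arch.
\item[(iii)] If $\rho(s_i)<0$ at an end $s_i$, then $\rho$ cannot be less than $\rho(s_i)$ at all nearby interior points.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the region $\{v\ge2/3,\ \theta\ge\pi/3\}$, system \eqref{sys} and $\rho\le1$ give $\dot v<0$ and $\dot\theta<0$. As $\theta(s_0)=0$, this region is never entered. At a maximum point of $\sigma$ we have $n=2v$, that is, $v=(1+p^2)/(3+p^2)$. Therefore $p^2<3$ there. Since $0\ge\ddot\sigma=(p^2-3)\dot v$, we get $\dot v\ge0$, and so
\[
\rho\ge2v\sin\theta=\sigma/\cos\theta>\sigma .
\]

(ii) Consider an interior point where $\rho=\bar\rho$. The first inequality in \eqref{F} forces $q\le\lambda$ there, that is, $kG\le P(1-\sin\theta)$. Hence
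\[
v=w\le n(1-\sin\theta)=\frac{1-v}{1+\sin\theta},
\]
so that $v<1/2$ and $\xi<1$. From $\ddot\rho\le0$ and \eqref{second},
\[
\bar\rho\le2v\sin\theta\,\frac{2-\xi}{2-\xi\sin^2\theta}
=\sigma\,\frac{2\cos\theta\;\xi(2-\xi)}{2-\xi\sin^2\theta}
\le\sigma\,\frac{2\cos\theta}{1+\cos^2\theta}\le\sigma .
\]
The first of these inequalities also gives $\bar\rho\le2v<1$. This contradicts (i).

(iii) Suppose the contrary. Since $\bar\rho>0$, the function $\rho$ has a negative local minimum at a point $\bar s$ strictly between $s_i$ and the nearest zero of $\rho$ in the arch. By \eqref{second}, $\xi>2$ at $\bar s$, that is, $v>2/3$. As $v=w<(1-v)/\cos^2\theta$, we also have $\theta>\pi/4$ there.

Between $s_i$ and $\bar s$ we have $\rho<0$, so $\dot v<0$ and $\dot\Pi>0$. By \eqref{ends}, this is only possible if $s_i=s_1$.

We claim that $\Pi(\bar s)^2<2/9$. If $v(s_1)\ge2/3$, this follows from $\Pi(s_1)=1-v(s_1)\le1/3$. Otherwise let $s_2\in(\bar s,s_1)$ be the point where $v=2/3$. On $[s_2,s_1]$ we have $1/3\le v\le2/3$, hence $2v^2(1-v)\ge4/27$. There the function $C=\Pi^2v$ satisfies
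\[
\dot C=\rho\Pi(n-2v)=\frac{\rho\Pi}{v(1-v)}\big(C-2v^2(1-v)\big)\ge\frac{\rho\Pi}{v(1-v)}\Big(C-\frac4{27}\Big).
\]
At $s_1$ we have $C=v(1-v)^2\le4/27$. Gronwall's lemma gives $C(s_2)\le4/27$, that is, $\Pi(s_2)^2\le2/9$. The claim follows.

At $\bar s$ we have thus obtained
\begin{equation}\label{B}
\theta>\frac\pi4,\qquad v>\frac23,\qquad\Pi^2<\frac29,\qquad\rho<4v-\frac83 .
\end{equation}
We prove in Appendix \ref{app} that no point of an arch satisfies \eqref{B}.
\end{proof}

\subsection{Conclusion}
Suppose that $\theta<0$ somewhere, and let $\hat s$ minimize $R$ on the compact set $\{\theta\le0\}$. Each component of $\{\theta<0\}$ is the interior of an arch of the mirror image. By Lemma \ref{arch}(i), $R(\hat s)<0$, so $0<\hat s<\ell$. By Lemma \ref{arch}(ii), $\theta(\hat s)=0$.

Since $a'$ is Lipschitz and vanishes at $\hat s$, the function $m$ is differentiable there, with $m'(\hat s)=0$. Then \eqref{GQR} gives $R''(\hat s)=4kR(\hat s)/a(\hat s)<0$. Whether or not $R'(\hat s)$ vanishes, we have $R<R(\hat s)$ on some open interval having $\hat s$ as an end. On this interval $\theta>0$, by the choice of $\hat s$. So $\hat s$ is an end of an arch, and Lemma \ref{arch}(iii) is contradicted.

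Hence $a$ is nondecreasing. Let $s_*=\inf\{s:a(s)>a_0\}$. We have $s_*<\ell$ because the area is $S>a_0\ell$. On $(s_*,\ell)$, the functions $(a,\theta,G,Q,R)$ solve an analytic system, so $a$ is analytic. If $a$ were constant there, we would have $s_*=0$ and $v\equiv1/3$ by \eqref{sys}, whereas $v(0)=0$. So $a$ is strictly increasing on $(s_*,\ell)$. This proves Theorem \ref{main}(1), with $x_*=\ell-s_*$.

In particular $\min T<T(\bar a)=\cosh L$. The lower bound and the limit of the minimum were proved in Section \ref{sec:bound}. In that limit, \eqref{low} applied to minimizers shows that $\varphi$ and $\psi$, as functions of $s/\ell$, tend to $0$ in measure. Minimizers are monotone and $b$ is continuous, so the rescaled profiles converge locally uniformly. This proves Theorem \ref{main}(2).

\section{Uniqueness for slender fibers}

\subsection{Estimates on the minimizers}
\begin{lemma}\label{kappa}
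Every minimizer satisfies $\kappa\le\frac{64}{15}\varepsilon$.
\end{lemma}
\begin{proof}
The function $\zeta=z/K$ solves $-\zeta'=a^{-2}-km\zeta^2$ with $\zeta(\ell)=0$. Since $m\ge a\ge a(s)$ on $[s,\ell]$, comparison gives $\zeta(s)\le(ka(s)^3)^{-1/2}$. From $V<H$ and $1/Q=1/Y+\zeta$ we deduce
\[
\kappa<k/V\le k/y+\sqrt{ka}.
\]
On $(0,3\ell/4]$, monotonicity and the area constraint give $a\le4\bar a$. Put $d=2\sqrt{k\bar a}$ and $D=\kappa-d$. We may assume that $D>d$. On this interval we then have $y\le k/D$, so
\[
\sqrt Y\le a\sqrt{k/D}\qquad\text{and}\qquad Y'\ge ka-a^2y^2\ge ka(1-d^2/D^2).
\]
Hence $(\sqrt Y)'\ge\frac12\sqrt{kD}\,(1-d^2/D^2)$, and $a(s)\ge\sqrt{DY/k}\ge\frac s2(D-d)$. Using monotonicity again,
\[
\bar a\ell\ge\frac{D-d}2\int_0^\ell\min\Big(s,\frac{3\ell}4\Big)\d s=\frac{15}{64}(\kappa-2d)\,\ell^2 ,
\]
which gives the result.
\end{proof}

\begin{lemma}\label{small}
If $\varepsilon\le1/70$, every minimizer satisfies $0\le p\le2\kappa\le1/8$. On $(s_*,\ell)$ it satisfies
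\[
v\ge0.28,\qquad\dot\sigma\le0.24\,(1-v).
\]
\end{lemma}
\begin{proof}
Lemma \ref{kappa} gives $\rho\le\kappa\le1/16$, so $0\le\sigma\le\kappa$ by Lemma \ref{arch}(i). At a maximum point of $\theta$ we have $3v=1+\rho\sin\theta$, hence $v\le1/2$ and $p=\sigma/(1-v)\le2\kappa$.

Let $s>s_*$ with $v(s)<1/3$. Since $1-3v(\ell)=\dot\sigma(\ell)\le0$, there is a first later point where $v=1/3$. Up to that point, $\dot\sigma\ge1-3v\ge0$ and $\dot v\le\kappa/\cos\theta\le1.01\kappa$. Therefore $(1-3v)\dot v\le1.01\kappa\,\dot\sigma$, and integration gives
\[
\tfrac16(1-3v(s))^2\le1.01\kappa^2 .
\]
So $v(s)\ge0.28$. Finally, $\dot\sigma/(1-v)=(1-3v)/(1-v)+p^2\le\frac29+\frac1{64}<0.24$.
\end{proof}

Since $v(0)=0$, it follows that $s_*>0$, that is, $x_*<\ell$. Also $|a'|\le2\kappa\le9\varepsilon$.

\subsection{Comparison of two minimizers}
Let $\varepsilon\le1/70$, and let $a$ and $\tilde a$ be minimizers. Quantities without a tilde refer to $a$. The two areas are equal and $n-w=\lambda m/H$, so $\int(n-w)(e^\varphi-1)\d s=0$. We add this to the identity of Lemma \ref{ident}, divided by $H$, and obtain
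\begin{equation}\label{zero}
0=\int_0^\ell\big[(n-2v)\psi+n\beta+\mathcal E\big]\d s ,
\end{equation}
where $\beta=\varphi-\psi$ and
\[
\mathcal E=wE(\varphi-\omega)+vE(\omega-2\psi)+(n-w)E(\varphi)\ge0 .
\]

Put $\Delta=\tilde p-p$. We have $\beta=g(\tilde p)-g(p)$ with $g(p)=\frac12\log(1+p^2)$. Now $ng'(p)=\sigma$, and on $[0,1/8]$ we have $|g'|\le1/8$ and $g''\ge0.9$. Hence
\begin{equation}\label{beta}
|\beta|\le|\Delta|/8,\qquad n\beta\ge\sigma\Delta+0.45(1-v)\Delta^2 .
\end{equation}
On $(0,s_*)$ we have $\sigma=0$ and $\psi\ge0$, and $n\ge2v$ by Lemma \ref{opt}. The integrand of \eqref{zero} is therefore at least $0.45(1-v)\Delta^2$ there.

We turn to $(s_*,\ell)$. Let $N(x)=E(-|x|)^{1/2}$. Then
\[
\tfrac12(1-e^{-|x|})^2\le N(x)^2\le\min\big(E(x),x^2/2\big).
\]
As $|x|$ grows, $N(x)$ increases, while $N(x)^2/x^2=\int_0^1(1-t)e^{-t|x|}\d t$ decreases. So $N$ is subadditive. Since $(\varphi-\omega)+(\omega-2\psi)=\beta-\psi$ and $\varphi=\beta+\psi$, both $N(\varphi-\omega)+N(\omega-2\psi)$ and $N(\varphi)$ are at least
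\[
M:=\big(N(\psi)-|\beta|/\sqrt2\big)_+ .
\]
By the Cauchy--Schwarz inequality and $n\ge\max(w,1-v)$,
\[
\mathcal E\ge\Big(\frac{vw}{v+w}+n-w\Big)M^2\ge\frac{vn}{v+n}M^2\ge v(1-v)M^2 .
\]
We have $(A-B)_+^2\ge0.9A^2-9B^2$ for $A,B\ge0$. With Lemma \ref{small} and \eqref{beta}, this gives
\begin{equation}\label{coer}
\mathcal E\ge(1-v)\big(0.252\,N(\psi)^2-0.02\,\Delta^2\big).
\end{equation}

It remains to treat the first order terms $\dot\sigma\psi+\sigma\Delta$. Define a $C^1$ function by $\chi(x)=e^x-1$ for $x\le0$ and $\chi(x)=x$ for $x\ge0$. Since $\sigma(s_*)=\sigma(\ell)=0$, we may subtract $(a\sigma\chi(\psi))'$ from the integrand. Using $a\psi'=\tilde pe^{-\psi}-p$, we find
\[
\dot\sigma\psi+\sigma\Delta-(a\sigma\chi(\psi))'=
\begin{cases}
-\dot\sigma\,N(\psi)^2&\text{if }\psi\le0,\\
(1-v)\,p\,\big[\Delta(1-e^{-\psi})-pN(\psi)^2\big]&\text{if }\psi\ge0 .
\end{cases}
\]
By Lemma \ref{small}, and because $|\Delta|(1-e^{-|\psi|})\le\Delta^2+\frac12N(\psi)^2$, both expressions are at least $-(1-v)\big(0.24\,N(\psi)^2+\Delta^2/8\big)$. Combining this with \eqref{zero}, \eqref{beta} and \eqref{coer} yields
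\[
0\ge0.3\int_0^\ell(1-v)\Delta^2\d s+0.01\int_{s_*}^\ell(1-v)N(\psi)^2\d s .
\]
Thus $\tilde a'=a'$ on $(0,\ell)$ and $\tilde a=a$ on $(s_*,\ell)$, so $\tilde a=a$. This completes the proof of Theorem \ref{main}.

\appendix
\section{No point of an arch satisfies \eqref{B}}\label{app}
Suppose that \eqref{B} holds at a point $\bar s$ of an arch $[s_0,s_1]$. Since $\theta(s_0)=0$, there is a last point $s_3\in(s_0,\bar s)$ at which one of the four inequalities fails. On $[s_3,\bar s]$ their non-strict versions hold, and hence
\[
\rho\le4v-\tfrac83<\sqrt2\,v\le2v\sin\theta,\qquad1-3v+\rho\sin\theta\le v-\tfrac53<0 .
\]
So $v$ and $\theta$ decrease on this interval, and the first two inequalities of \eqref{B} are still strict at $s_3$. Two cases remain. In both, we evaluate everything at $s_3$ and write $\eta=1-v\in(0,1/3)$.

\emph{Case $\Pi^2=2/9$.} We have
\[
\Pi p=\frac{\Pi^2\sin\theta}\eta>\frac1{9\eta}\ge\frac43-4\eta\ge\rho .
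\]
Thus $\dot\Pi>0$, which contradicts $\Pi^2<2/9$ on $(s_3,\bar s]$.

\emph{Case $\rho=4v-8/3=4/3-4\eta$.} In the same way, it is enough to show that $\dot\rho-4\dot v>0$. If $w\le v$, this follows from $\dot\rho\ge0$ and $\dot v<0$.

Assume that $w>v$, and set $j=(q-\lambda)/(kG)$. By \eqref{alg},
\[
1-j=\frac{n(1-\sin\theta)}w=\frac\eta{w(1+\sin\theta)}<\eta ,
\]
so $j>v>0$. Lemma \ref{mono} applies and gives $j(\kappa+\rho)<4v$. Hence $\kappa+\rho<4$ and $\kappa^2-\rho^2\le8(2-\rho)$.

Put $c=\cos^2\theta=\eta^2/\Pi^2\ge\frac92\eta^2$. We have $\sin\theta\ge1-c$ and $v/w\ge v/n=vc/\eta$. By \eqref{rho} and \eqref{sys},
\begin{align*}
\frac{v\cos\theta}4(\dot\rho-4\dot v)&=v(2v\sin\theta-\rho)-\frac{\kappa^2-\rho^2}8\Big(1-\frac vw\Big)\\
&\ge v\big(2v(1-c)-\rho\big)-(2-\rho)\Big(1-\frac{vc}\eta\Big).
\end{align*}
The last expression is increasing in $c$, because $2-\rho>4\eta$. Its value at $c=\frac92\eta^2$ is
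\[
\frac\eta3+4\eta^2-9\eta^4>0 .
\]
This is the required contradiction. \qed

\end{document}
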